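# The Complexity of Metric Selection in Douglas-Rachford Splitting and ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract—** The speed of Douglas-Rachford splitting and of the alternating direction method of multipliers (ADMM) depends on a diagonal metric, which is often chosen offline. A nearly optimal metric can be computed when the cost is strongly convex and the constraints are linearly independent. We determine how well the metric can be chosen for quadratic programs without these assumptions. Let $N^\star$ be the worst-case asymptotic number of iterations per digit of accuracy under the best diagonal metric. We give a polynomial-time algorithm whose metric needs $O((N^\star)^2)$ iterations for linear programs and for strongly convex quadratic programs, and $O(m^4(N^\star)^4)$ for all convex quadratic programs with $m$ constraints. None of the exponents 2, 2 and 4 can be lowered unless P = NP. The same results improve the known guarantee for rescaling the circuit imbalance of a matrix from the cube of the optimum to its square, and show that the square is best possible. For strongly convex problems with an optimally tuned step size, row normalization is within a factor $O(\sqrt m)$ of the best metric, and this exponent is optimal unless NP = RP. Minimizing the pseudo condition number, in contrast, can lose an unbounded factor with only three constraints.

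## I. INTRODUCTION

Linear programs, convex quadratic programs, the lasso and linear model predictive control problems can all be written as

$$
\begin{array}{ll}
\text{minimize} & \tfrac12x^TQx+q^Tx+\sum_{i=1}^m g_i(y_i)\\
\text{subject to} & Ax=y,\quad Bx=b,
\end{array}\tag{1}
$$

where $Q\succeq0$ and each $g_i$ is proper, closed, convex and piecewise linear, for example the indicator function of an interval. We call $(Q,A,B)$ the *structure* and $(q,b,g)$ an *instance*. In predictive control, the structure is known in advance and a new instance arrives at every sample. It is then natural to select one penalty parameter per row of $A$ offline, factor the resulting linear system once, and run ADMM in this diagonal metric on all instances.

Giselsson and Boyd [1] showed how to select the metric when the dual Hessian is nonsingular, extending the work in [2]. One minimizes the condition number of the scaled dual Hessian, which is a semidefinite program. The assumption fails if $A$ has more rows than columns, and it fails for linear programs. For degenerate quadratic costs and dependent constraints, [1] proposes to minimize a pseudo condition number as a heuristic. Solvers use equilibration [3], and recent methods adapt the scaling during the iterations [4], [5]. The rate on a *given* instance has been analyzed in [6], [7], [8]. These works leave open how close an offline method can come to the best metric.

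In this paper, we answer that question. Let $N(W)$ be the asymptotic number of iterations per digit on the worst nondegenerate instance when the metric is $W$ (Definition 2), and let $N^\star=\inf_WN(W)$. Theorems 2 and 3 give the last three rows of the following table.

| Structure | Attainable in polynomial time | Unattainable if P ≠ NP |
|---|---|---|
| Nonsingular dual Hessian [1] | $O(N^\star)$ | |
| Strongly convex | $O((N^\star)^2)$ | $\mathrm{poly}(m)(N^\star)^{2-\epsilon}$ |
| Linear | $O((N^\star)^2)$ | $\mathrm{poly}(m)(N^\star)^{2-\epsilon}$ |
| Arbitrary | $O(m^4(N^\star)^4)$ | $\mathrm{poly}(m)(N^\star)^{4-\epsilon}$ |

The lower bounds hold even when $N^\star$ is polynomial in $m$.

For linear programs, $N(W)$ is the square of the condition measure $\bar\chi$ that governs the Vavasis-Ye interior-point method [9]. Metric selection is then the rescaling problem of Dadush, Huiberts, Natura and Végh [10], whose algorithm guarantees the cube of the optimum. Our results determine the best exponent for that problem as well. Section IV-D compares them with earlier work.

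### A. Notation

A *metric* is a matrix $W=\operatorname{diag}(w)\succ0$, and $E=W^{1/2}$. The step size is part of $W$. For $S\subseteq\{1,\dots,m\}$, the complement is $\bar S$ and the coordinate projection is $\Pi_S$. The norm $\|\cdot\|$ is the Euclidean or spectral norm. A nonzero vector in a subspace is *elementary* if its support is minimal. Equivalently, every vector of the subspace supported within that support is a multiple of it.

A structure is *linear* if $Q=0$, and *strongly convex* if $Q$ is positive definite on $\ker B$. Instances are assumed to have a primal-dual solution. Algorithms receive a rational structure and return a rational metric.

## II. SENSITIVITY MATRICES

In this section, we describe the local behavior of ADMM by a finite family of matrices on which the metric acts by diagonal scaling.

### A. The iteration

ADMM in the metric $W$ is

$$
\begin{aligned}
x^{k+1}&\in\operatorname*{argmin}_{Bx=b}\ \tfrac12x^TQx+q^Tx+\tfrac12\|EAx-Ey^k+u^k\|^2,\\
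y^{k+1}&=\operatorname*{argmin}_y\ \textstyle\sum_i g_i(y_i)+\tfrac12\|EAx^{k+1}-Ey+u^k\|^2,\\
u^{k+1}&=u^k+EAx^{k+1}-Ey^{k+1}.
\end{aligned}
$$

The structure enters through the subspace

$$
\mathcal L=\{(Ax,s): Bx=0,\ Qx-A^Ts\in\operatorname{ran}B^T\}.
$$

If $(y,s),(y',s')\in\mathcal L$ come from $x$ and $x'$, then

$$
y^Ts'=x^TQx'.\tag{2}
$$

For any $v$, the function $\frac12x^TQx+\frac12\|EAx-v\|^2$ has a minimizer on $\ker B$. The optimality condition says that $v=Ey+E^{-1}s$ with $y=Ax$ and $(y,s)\in\mathcal L$. By (2), this representation is unique. Hence $\dim\mathcal L=m$, and $Pv:=Ey$ defines a matrix which, again by (2), is symmetric with $0\preceq P\preceq I$.

Let $p_i$ be the proximal operator of $g_i(\cdot/E_{ii})$. It is piecewise affine with slopes 0 and 1. For $k\ge1$, the vector $z^k=Ey^k+u^k$ satisfies $Ey^k=p(z^k)$, and

$$
z^{k+1}=z^k-r(z^k),\qquad r(z)=(I-P)p(z)+P(z-p(z))+\text{const}.\tag{3}
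$$

This is Douglas-Rachford splitting, and $z^k$ converges to a zero of $r$ [11]. On an affine piece, the *active set* $S$ consists of the indices where $p_i$ has slope 0. The Jacobian of $r$ on that piece is

$$
R_S=(I-P)\Pi_{\bar S}+P\Pi_S .
$$

### B. Definitions and properties

**Definition 1 (Sensitivity matrices):** Given $S$ and $W$, the *input* and the *output* of a pair $(y,s)$ are the vectors in $\mathbb R^m$ given by

$$
\big(-(Ey)_S,\ (E^{-1}s)_{\bar S}\big)\qquad\text{and}\qquad\big(-(E^{-1}s)_S,\ (Ey)_{\bar S}\big).
$$

The set $S$ is *regular* if only the zero element of $\mathcal L$ has zero input. In that case $G_S(W)$ denotes the matrix that maps inputs to outputs on $\mathcal L$.

Regularity does not depend on $W$. With $G_S=G_S(I)$, we have

$$
G_S(W)=\Delta G_S\Delta,\qquad \Delta=E^{-1}\Pi_S+E\Pi_{\bar S}.\tag{4}
$$

**Proposition 1:**

1. The set $S$ is regular if and only if $R_S$ is nonsingular. In that case $R_S^{-1}=I+G_S(W)$.
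2. A regular set exists and can be found in polynomial time.
3. The blocks $G_{SS}$ and $G_{\bar S\bar S}$ of $G=G_S(W)$ are symmetric positive semidefinite, and $G_{\bar SS}=-G_{S\bar S}^T$.
4. Let $G\xi=\zeta\xi$ with $\xi\in\mathbb C^m$ and $\|\xi\|=1$. If $\xi$ is the input of the complex pair $(Ax,s)$, then $\operatorname{Re}\zeta=x^*Qx$. If $\zeta$ is not real, then $\|\xi_S\|^2=\|\xi_{\bar S}\|^2=\frac12$.

*Proof.* By replacing $A$ with $EA$, we may take $W=I$. The equation $R_Sz=\xi$ is equivalent to $(\Pi_{\bar S}z-\xi,\ \xi-\Pi_Sz)\in\mathcal L$. This pair has input $\xi$ and output $z-\xi$, which proves 1.

For diagonal $\Pi$, the determinant of $(I-P)(I-\Pi)+P\Pi$ is affine in each diagonal entry of $\Pi$. It is nonzero at $\Pi=I/2$. We can therefore round the entries to 0 or 1, one at a time, and keep it nonzero. This proves 2.

Let $J=\Pi_{\bar S}-\Pi_S$. By (2), $\xi^TG\xi=y^Ts=x^TQx$ for real inputs, and the identity $y^Ts'=y'^Ts$ says that $JG$ is symmetric. This gives 3 and the first claim in 4. Finally, $\xi^*JG\xi=\zeta\,\xi^*J\xi$ is real, so $\xi^*J\xi=0$ if $\zeta$ is not real. □

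Moving an index into or out of $S$ exchanges its input and output and negates both. Thus, if $G_{UU}$ is nonsingular, the symmetric difference $S\triangle U$ is regular. Up to a sign change of the rows and columns in $U$, its sensitivity matrix is the principal pivot transform [12]

$$
\begin{bmatrix}G_{UU}^{-1}&-G_{UU}^{-1}G_{U\bar U}\\ G_{\bar UU}G_{UU}^{-1}&G_{\bar U\bar U}-G_{\bar UU}G_{UU}^{-1}G_{U\bar U}\end{bmatrix}.\tag{5}
$$

We call this operation a *pivot* on $U$.

For a linear structure, $\mathcal L=V\times V^\perp$ with $V=A\ker B$. A set $S$ is then regular if and only if $y\mapsto y_S$ is a bijection from $V$ to $\mathbb R^S$, and we also say that $S$ is regular for $V$. The diagonal blocks of $G_S$ vanish.

The vector $y\in V$ with $y_S=e_i$ is elementary. Conversely, every elementary vector with $y_i=1$ arises in this way: take for $S$ the index $i$ together with a maximal set of coordinates in its zero set that are independent on $V$. Therefore the nonzero values $|(G_S)_{ji}|$ with $i\in S$ and $j\notin S$ are exactly the nonzero ratios $|y_j/y_i|$ of elementary vectors of $V$.

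## III. CONVERGENCE RATES

An instance is *nondegenerate* if $r$ has a unique zero and $p$ is differentiable there. Its active set $S$ is then regular. After finitely many iterations, the error is multiplied in each step by $I-R_S=G(I+G)^{-1}$, where $G=G_S(W)$.

Every regular set occurs in this way, even if only inequality constraints are allowed. To see this, take $b=0$, $q=-A^T\Pi_S\mathbf 1$ and the constraints $Ax\le\Pi_{\bar S}\mathbf 1$. Then $x=0$ is a strictly complementary solution with active set $S$.

**Definition 2 (Iteration count):** Let $\varrho(W)$ be the largest asymptotic convergence factor over all nondegenerate instances and starting points. We set

$$
N(W)=\frac1{1-\varrho(W)^2}=\max_{S,\zeta}\Big(1+\frac{|\zeta|^2}{1+2\operatorname{Re}\zeta}\Big),\tag{6}
$$

where $S$ ranges over the regular sets and $\zeta$ over the eigenvalues of $G_S(W)$.

*Remark 1:* For the relaxed iteration $z^{k+1}=z^k-2\alpha r(z^k)$, the expression in (6) becomes $|1+\zeta|^2/(4\alpha(1-\alpha+\operatorname{Re}\zeta))$. Any fixed $\alpha\in(0,1)$ therefore changes $N$ by at most a constant factor.

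**Definition 3 (Condition measures):** Let $\chi(W)$ be the maximum of 1 and the norms $\|G_S(W)\|$ over all regular $S$. Define $\kappa(W)$ in the same way, with the largest absolute entry in place of the norm.

Clearly $\kappa\le\chi\le m\kappa$.

**Proposition 2:** For every structure, $\chi/(3m)\le N\le2\chi^2$. For a linear structure, $N=1+\max_S\|G_S(W)\|^2\ge\chi^2$.

*Proof.* The upper bound follows from (6). So does the linear case, in which $G=G_S(W)$ is skew-symmetric.

For the lower bound we use a triangularization argument, as in [13]. Let $T$ be a Schur form of $G$, with diagonal $\zeta_1,\dots,\zeta_m$. Since $T+T^*\succeq0$, we have $|T_{ij}|^2\le4|\zeta_i||\zeta_j|$ for $i<j$. Summing the squared entries gives

$$
\|G\|\le\sqrt2\,m\max_i|\zeta_i|.\tag{7}
$$

By (6), $N\ge(1+|\zeta_i|)^2/(1+2|\zeta_i|)\ge|\zeta_i|/2$. □

For a strongly convex structure, $\mathcal L=\{(Hs,s):s\in\mathbb R^m\}$. Here $H=AZ(Z^TQZ)^{-1}Z^TA^T$ is the dual Hessian, and the columns of $Z$ form a basis of $\ker B$. Assume $H\neq0$, since otherwise $N=1$. Let $\beta(W)=\lambda_{\max}(EHE)$, and let $\sigma(W)$ be the smallest eigenvalue of any nonsingular principal submatrix of $EHE$.

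**Proposition 3:** For a strongly convex structure, $h=\max(\beta,1/\sigma)$ satisfies

$$
h\le\chi\le2h,\qquad h/8\le N\le1+h\le2h .
$$

*Proof.* Take $W=I$, and note that $h\ge1$. A set $S$ is regular if and only if $H_{SS}$ is nonsingular, the empty set included. In that case

$$
G_S=\begin{bmatrix}H_{SS}^{-1}&H_{SS}^{-1}H_{S\bar S}\\-H_{\bar SS}H_{SS}^{-1}&H_{\bar S\bar S}-H_{\bar SS}H_{SS}^{-1}H_{S\bar S}\end{bmatrix}.
$$

Since $G_\emptyset=H$, this gives $\chi\ge h$. Further,

$$
H_{S\bar S}H_{\bar SS}\preceq(H^2)_{SS}\preceq\beta H_{SS}.\tag{8}
$$

Both the symmetric and the skew-symmetric part of $G_S$ therefore have norm at most $h$. Thus $\chi\le2h$, and real eigenvalues are at most $h$. For a nonreal eigenvalue, Proposition 1 gives

$$
\operatorname{Re}\zeta=s^*Hs\ge\|y\|^2/\beta\ge|\zeta|^2/(2\beta).
$$

Hence $N\le1+h$.

The set $S=\emptyset$ shows that $N\ge\beta/2$, which proves the lower bound if $1/\sigma\le4\beta$. Otherwise, let $S$ attain $\sigma$. A number $\zeta>\beta$ is an eigenvalue of $G_S$ if and only if $H-\zeta^{-1}\Pi_S-\zeta\Pi_{\bar S}$ is singular. This holds if and only if

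$$
H_{SS}-\zeta^{-1}I+H_{S\bar S}(\zeta I-H_{\bar S\bar S})^{-1}H_{\bar SS}
$$

is singular. The latter matrix is positive definite for large $\zeta$. At $\zeta=1/(2\sigma)>2\beta$ it is at most $2H_{SS}-2\sigma I$ by (8), so it is not positive definite. There is thus an eigenvalue $\zeta\ge1/(2\sigma)$, and $N\ge h/4$. □

Let $\bar N(W)=\inf_{\gamma>0}N(\gamma W)$ be the iteration count with the best step size. Proposition 3 gives

$$
\tfrac18\sqrt{\beta/\sigma}\le\bar N(W)\le2\sqrt{\beta/\sigma}.\tag{9}
$$

If $H$ is nonsingular, then $\sigma=\lambda_{\min}(EHE)$, and (9) recovers the criterion of [1]. If $H$ is singular, the square-root law still holds, but every principal submatrix must be taken into account.

The measure $\chi$ also controls degenerate instances.

**Proposition 4:** For every instance and starting point, the distance $d_k$ from $z^k$ to the zero set of $r$ satisfies

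$$
d_{k+1}^2\le\Big(1-\frac1{144\chi(W)^2}\Big)d_k^2
$$

for all sufficiently large $k$.

A proof is given in Appendix A.

## IV. METRIC SELECTION

Call two distinct indices *adjacent* if the corresponding entry of $G_S$ is nonzero. If this graph is disconnected for one regular set, then $\mathcal L$ is a direct sum and all sensitivity matrices split in the same way. The connected components are therefore independent of $S$ and can be treated separately.

A component is *flat* if the diagonal of $G_S$ vanishes on it, and *curved* otherwise. By Proposition 1, flatness means that $y^Ts=0$ on the corresponding summand of $\mathcal L$. It is therefore also independent of $S$.

### A. Curved components

**Lemma 1:** In a curved component, let $U=\{i\}$, or let $U=\{i,j\}$ with $i\in S$ and $j\notin S$. At most $m$ pivots on single indices outside $U$ produce a nonzero diagonal entry in $U$. In the second case, these pivots leave the $(i,j)$ entry unchanged.

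*Proof.* Suppose that the diagonal vanishes on $U$. Let $i_0,\dots,i_k$ be a shortest path from $U$ to an index with a nonzero diagonal entry, and pivot on $i_k$. By (5), an entry outside row and column $i_k$ changes only if both of its indices are adjacent to $i_k$. The path $i_0,\dots,i_{k-1}$ therefore survives, and the diagonal entry of $i_{k-1}$ becomes nonzero. We repeat this until $U$ is reached.

By Proposition 1, an index with a zero diagonal entry has neighbors only on the other side of the partition $(S,\bar S)$. So $i$ and $j$ have no common neighbor at any of these pivots, and their entry is unchanged. □

A *curvature* of row $i$ is a nonzero value $(G_S)_{ii}$, where $S\ni i$ is regular. It is the second derivative of the optimal cost with respect to $y_i$ when the other rows in $S$ are held fixed. A pivot on $i$ inverts the diagonal entry. Lemma 1 therefore finds a curvature for every row in a curved component. By (4), the nonzero $(i,i)$ entries of the matrices $G_S(W)$ are exactly

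$$
c/w_i\quad\text{and}\quad w_i/c,\qquad c\text{ a curvature of row }i.\tag{10}
$$

**Proposition 5:** Suppose that all components are curved, and let $\sigma_i$ and $\beta_i$ be the smallest and largest curvatures of row $i$. Then

$$
\kappa(W)=\max_i\max(\beta_i/w_i,\ w_i/\sigma_i).
$$

In particular, $w_i=\sqrt{\sigma_i\beta_i}$ minimizes $\kappa$, and it minimizes $\chi$ within a factor $m$.

*Proof.* By (10), the right-hand side, which we call $d$, is the largest diagonal entry of any $G=G_S(W)$. Entries within the semidefinite diagonal blocks are therefore at most $d$ in absolute value.

Let $i$ and $j$ be adjacent and on opposite sides. By Lemma 1, we may assume that one of their diagonal entries, say $G_{jj}$, is positive. A pivot on $j$ produces the diagonal entry $G_{ii}+G_{ij}^2/G_{jj}\le d$. Hence $G_{ij}^2\le d^2$. □

Thus the geometric-mean step size of [1] extends row by row to singular problems. The difficulty is to find the extreme curvatures, and our algorithm will use an arbitrary one instead.

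### B. Flat components

In a flat component, only the ratios of the weights matter. For $i\ne j$, let $\Gamma_{ij}$ be the set of nonzero values $|(G_S)_{ji}|$ over regular sets with $i\in S$ and $j\notin S$. A pivot on $\{i,j\}$ shows that $a\in\Gamma_{ij}$ implies $1/a\in\Gamma_{ji}$. Elements of these sets are stored together with a regular set that attains them.

The next lemma is the factorization behind the triangle inequality for circuit ratios in [10]. We prove it by pivoting.

**Lemma 2:** Let $o,i,j$ be distinct indices in a flat component, and let $a\in\Gamma_{oj}$. With at most $m$ pivots, we can find $a'\in\Gamma_{oi}$ and $a''\in\Gamma_{ij}$ such that $a=a'a''$.

*Proof.* By (5), a pivot on an adjacent pair $\{u,v\}$ gives $|G'_{ul}|=|G_{vl}/G_{uv}|$ for $l\notin\{u,v\}$. An entry with both indices outside $\{u,v\}$ changes only if one index is adjacent to $u$ and the other to $v$.

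Start from $G=G_S$ with $o\in S$, $j\notin S$ and $|G_{jo}|=a$. Let $i=i_0,\dots,i_k$ be a shortest path to $\{o,j\}$. If $k\ge2$, pivot on $\{i,i_1\}$. Since $i$ is adjacent to none of $i_2,\dots,i_k,o,j$, the entries among these indices are unchanged, while $i$ becomes adjacent to $i_2$. We can thus reach $k=1$.

If $i$ is adjacent to $o$, take $a'=|G_{io}|$. A pivot on $\{i,o\}$ then gives $a/a'\in\Gamma_{ij}$. If $i$ is adjacent to $j$, take $a''=|G_{ji}|$. A pivot on $\{i,j\}$ then gives $a/a''\in\Gamma_{oi}$. □

### C. The algorithm

Fix $\epsilon\in(0,1]$. In a curved component, let $w_i$ be any curvature of row $i$. In a flat component with one index, set $w_i=1$. In every other flat component, proceed as follows.

1. Choose an index $o$ and set $a_o=1$. Starting from a neighbor of $o$, use Lemma 2 to find some $a_i\in\Gamma_{oi}$ for each $i\neq o$.
2. For each ordered pair of distinct indices $i,j\neq o$, factor $a_j=a'a''$ by Lemma 2. If $a'>(1+\epsilon)a_i$, replace $a_i$ by $a'$.
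3. Repeat step 2 until a full pass makes no replacement. Return $w_i=a_i^{-2}$.

**Theorem 1:** The algorithm runs in time polynomial in the input size and $1/\epsilon$. For every metric $W'$ and every regular set $S$, its output satisfies

$$
\|G_S(W)\|\le(1+\epsilon)\,\kappa(W')\,\|G_S(W')\|.
$$

The same inequality holds for the largest absolute entries. In particular,

$$
\chi(W)\le(1+\epsilon)\inf_{W'}\chi(W')^2,\qquad\kappa(W)\le(1+\epsilon)\inf_{W'}\kappa(W')^2 .
$$

*Proof.* All stored numbers are absolute entries of matrices $G_S$, so they have polynomial size by Cramer's rule. Each $a_i$ stays in $[1/\kappa(I),\kappa(I)]$ and grows by more than a factor $1+\epsilon$ when it is replaced. There are therefore $O(m\epsilon^{-1}\log\kappa(I))$ replacements, and the running time is polynomial.

Let $K=(1+\epsilon)\kappa(W')$ and $t_i=(w_i'/w_i)^{1/2}$. In a curved component, (10) gives

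$$
1/K\le t_i^2\le K.\tag{11}
$$

Consider a flat component. At termination, for all $i\neq j$ there is an $a''\in\Gamma_{ij}$ with

$$
a''\ge\frac{a_j}{(1+\epsilon)a_i}.
$$

For $i,j\ne o$ this is the stopping rule. For the other pairs, use $a_j\in\Gamma_{oj}$ and $1/a_i\in\Gamma_{io}$. By (4),

$$
\kappa(W')\ge a''\sqrt{w_j'/w_i'}\ge\frac{t_j}{(1+\epsilon)t_i}.
$$

Multiplying $W'$ by a constant on a flat component changes no sensitivity matrix. We may therefore assume that $\max_it_i\cdot\min_it_i=1$ on the component, and then (11) holds there too.

By (4), $G_S(W)$ is obtained from $G_S(W')$ by multiplying on both sides with a diagonal matrix whose entries are $t_i^{\pm1}\le\sqrt K$. □

**Theorem 2:** There are an absolute constant $C$ and a polynomial-time algorithm whose metric satisfies $N(W)\le C(N^\star)^2$ for linear and for strongly convex structures, and $N(W)\le Cm^4(N^\star)^4$ for all structures.

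*Proof.* Apply Theorem 1 with $\epsilon=1$. Up to absolute constants, $N$ equals $\chi^2$ for linear structures and $\chi$ for strongly convex ones, by Propositions 2 and 3. In general, for every $W'$,

$$
N(W)\le2\chi(W)^2\le8\chi(W')^4\le8(3mN(W'))^4.\qquad\square
$$

By Proposition 4, the guarantees for linear and for arbitrary structures also bound the asymptotic iteration count on degenerate instances.

### D. Comparison to other methods

Let $V=\ker M$, where $M$ has full row rank. For the corresponding linear structure, $\kappa(W)$ is the circuit imbalance of $ME^{-1}$. The measure $\bar\chi(M)$ is the maximum of $\|M_{\bar S}^{-1}M\|$ over column bases $\bar S$, so Proposition 2 gives

$$
N(W)=\bar\chi(ME^{-1})^2 .
$$

The algorithm in [10] finds a scaling with $\kappa\le(\kappa^\star)^3$ and $\bar\chi\le m(\bar\chi^\star)^3$, where stars denote optimal values. The cubic bound is also the one used in the recent work [14, Theorem 8.6]. Theorem 1 gives $(1+\epsilon)(\kappa^\star)^2$ and $(1+\epsilon)(\bar\chi^\star)^2$. The gain comes from step 2, which makes the circuit ratios consistent with each other. The algorithm in [10] is strongly polynomial, whereas our running time depends on $\log\kappa(I)$.

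For positive definite matrices, Jacobi scaling attains the square of the optimal condition number [15], and it is within a factor $m$ of the optimum [16]. Our treatment of curved components extends the first fact, and part 1 of Theorem 4 below uses the argument behind the second.

Khachiyan [17] and Tunçel [18] showed that extremal subdeterminants and $\bar\chi$ are hard to approximate. This does not by itself make a good scaling hard to find, since a selection method need not evaluate its own output. The next section gives reductions in which the answer is read from the metric itself.

## V. LIMITS OF METRIC SELECTION

**Theorem 3:** Let $e=2$ for the class of strongly convex structures, $e=2$ for the class of linear structures, and $e=4$ for the class of all structures. Let $C>0$ and $\epsilon\in(0,1)$. If a polynomial-time algorithm returns a metric with

$$
N(W)\le Cm^C(N^\star)^{e-\epsilon}\tag{12}
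$$

on one of these classes, then P = NP.

For linear structures, $\kappa^2\le N\le2m^2\kappa^2$. The exponent 2 is therefore also optimal for rescaling $\kappa$ and $\bar\chi$. By Proposition 4, it remains optimal if degenerate instances are included in the definition of $N$. The proof occupies Sections V-A to V-D.

### A. The reduction

Consider a weakly connected directed graph on vertices $1,\dots,\nu$, with $\nu\ge3$ and without loops or repeated arcs. It is NP-complete to decide whether it has a directed Hamiltonian path from 1 to $\nu$ [19]. Call the graph *positive* if it does, and *negative* otherwise. For $\delta\in(0,1)$, let $\tau=\delta$ if the graph is positive and $\tau=1$ if it is negative. The number $\tau$ is used only in the analysis.

We use the familiar encoding of Hamiltonicity as an exact path length. Give each arc the cost $-1$, and add a *return arc* from $\nu$ to 1 with cost $\nu-1+\delta$. Let $c$ be the cost vector, and let $D$ be the vertex-arc incidence matrix with one row deleted.

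For a simple cycle $\mathcal C$ of the underlying undirected multigraph, let $1_{\mathcal C}$ be its signed incidence vector. If $\mathcal C$ avoids the return arc, then $c^T1_{\mathcal C}$ is an integer of absolute value at most $\nu$. If $\mathcal C$ contains the return arc and is oriented along it, then $c^T1_{\mathcal C}=\delta$ for a directed Hamiltonian cycle, and $c^T1_{\mathcal C}\in[1,2\nu]$ otherwise.

Define the matrix with $\nu$ rows

$$
M=\begin{bmatrix}D&0\\c^T&-1\end{bmatrix}.
$$

A column basis consists of a spanning tree and one more column. Its determinant is $\pm1$ if that column is the last one. Otherwise it is $\pm c^T1_{\mathcal C}$, where $\mathcal C$ is the cycle that the column closes. Hence

$$
\text{all nonzero maximal minors of $M$ have absolute value in }[\tau,2\nu].\tag{13}
$$

Since $D$ is totally unimodular, all smaller minors have absolute value at most $2\nu$.

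We write $u\lesssim v$ if $u\le\nu^{C'}v$ for a constant $C'$ that is independent of the graph, of $\delta$ and of $W$. For each class, we construct a structure with $m\lesssim1$ and an efficiently computable function $\psi(W)\ge1$. They will have the following properties, for constants $\mu'>(e-\epsilon)\mu$.

- **(a)** $N^\star\lesssim\tau^{-\mu}$.
- **(b)** If the graph is negative, then $\psi(W)\lesssim N(W)^2$ for all $W$.
- **(c)** If the graph is positive, then $N(W)\psi(W)^2\gtrsim\delta^{-\mu'}$ for all $W$.

These properties imply the theorem. A metric that satisfies (12) has $\psi(W)\lesssim1$ for a negative graph, and $\psi(W)^2\gtrsim\delta^{-(\mu'-(e-\epsilon)\mu)}$ for a positive graph. If $1/\delta$ is a sufficiently large fixed power of $\nu$, then $\psi(W)$ decides the question. With this choice, both the data and $N^\star$ are polynomially bounded in $m$.

### B. Strongly convex structures

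Take $Q=I$, $A=M^T$ and no equality constraints, so that $H=M^TM$. Let $\psi(W)=\max(1,\max_iw_i)$.

By interlacing, $\sigma$ is attained at a column basis $S$ of $M$. By (13), $\|M_S^{-1}\|\le2\nu^2/\tau$. Also, $\operatorname{tr}H\le4\nu^2$. The metric $I/\tau$ therefore has $h\lesssim1/\tau$, and Proposition 3 gives (a) with $\mu=1$.

Since $H_{ii}\ge1$, we have $\psi\le h\le8N$, which gives (b). In a positive graph, the arcs of a Hamiltonian cycle $\mathcal C$ through the return arc form a basis, and $\|M(1_{\mathcal C},0)\|=\delta$. Hence $\sigma(W)\le\psi\delta^2$, which gives (c) with $\mu'=2$.

### C. Linear structures

Here the scalar step size has no effect, so the answer must be encoded in a ratio of weights. We connect $2\ell$ copies of $\ker M$ in series, where $\ell\ge2$ is a constant.

The copies, or *stages*, are numbered $t=-\ell+1,\dots,\ell$. In stage $t$, the coordinate of the return arc is called $y_{t-1}$ and the last coordinate is called $y_t$. Consecutive stages share this *link* coordinate, and all other coordinates belong to a single stage. Let $V$ be the subspace of vectors whose restriction to each stage lies in $\ker M$. The link $y_0$ divides the chain into two halves.

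The *reference metric* has $E_{ii}=\tau^{-t/2}$ on the link $y_t$ and on the non-link coordinates of stage $t$. Set

$$
\theta=(2\nu)^\ell\,\tau^{-\ell/2-2}.
$$

**Lemma 3:** After scaling by the reference metric, the absolute ratio of two nonzero entries of an elementary vector of $V$ is at most $\theta^2$. It is at most $\theta$ if both entries lie in the same half, with $y_0$ counted in both halves. The bound $\theta$ also holds for the elementary vectors of each half-chain.

*Proof.* Let $y$ be elementary in a chain of stages. If a link vanishes, the parts of $y$ on its two sides both belong to the subspace, so one of them is zero. Thus all links between two nonzero entries are nonzero.

Every nonzero restriction of $y$ to a stage is elementary in $\ker M$. Indeed, any vector of $\ker M$ supported within that restriction extends to a vector of the chain supported within $y$, by rescaling the parts of $y$ to its left and right.

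By Cramer's rule and (13), the scaled ratio of two nonzero entries in one stage is at most $2\nu\tau^{-3/2}$. If both links of a stage are nonzero, minimality of the support forces its flow to be a multiple of a simple cycle through the return arc. Then $|y_t/y_{t-1}|\in[\tau,2\nu]$ before scaling. After scaling, this ratio and its reciprocal are at most $2\nu\tau^{-1/2}$.

Two entries in one half are joined by at most two ratios of the first kind and $\ell-2$ of the second. This gives the bound $\theta$. Entries in different halves are compared through $y_0$. □

Take $Q=0$, $A=I$ and $\ker B=V$. Let $\psi(W)=\max(1,w_\ell/w_{-\ell})$, where the subscripts refer to the end links. Lemma 3 gives $N^\star\le2m^2\theta^4$, so (a) holds with $\mu=2\ell+8$.

Use the same cycle $\mathcal C$ through the return arc in every stage. This gives an elementary vector with $y_\ell/y_{-\ell}=(c^T1_{\mathcal C})^{2\ell}$. In a negative graph the ratio is at least 1, and hence

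$$
\kappa(W)^2\ge w_\ell/w_{-\ell}.\tag{14}
$$

In a positive graph, a Hamiltonian cycle gives a regular set $S$ with

$$
\|G_S(W)\|^2\ge\delta^{-4\ell}\,w_{-\ell}/w_\ell.\tag{15}
$$

These inequalities prove (b) and (c) with $\mu'=4\ell$. The ratio $\mu'/\mu$ exceeds $2-\epsilon$ for large $\ell$.

### D. Arbitrary structures

By (6), a large eigenvalue costs about $|\zeta|^2$ iterations if it is close to the imaginary axis, but only about $|\zeta|$ if it is well damped. We now add a damper that works only if its weight is large. This doubles the exponent.

Add one free coordinate $y_*$ to the chain, keep $A=I$, and let $x^TQx=(y_*-y_0)^2$. Writing $y$ and $s$ for the chain coordinates, the subspace $\mathcal L$ is given by

$$
y\in V,\qquad s_*=y_*-y_0,\qquad\hat s:=s+s_*e_0\in V^\perp.\tag{16}
$$

Let $\psi(W)=\max(1,\,w_\ell/w_{-\ell},\,w_*)$.

*Properties (b) and (c).* A set $S$ that is regular for $V$ is also regular for (16), with $*\notin S$. Setting $s_*=0$ shows that its sensitivity matrix contains that of the chain, so (14) and (15) still hold. Its quadratic form is $s_*^2$, so its symmetric part is $w_*e_*e_*^T$.

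For a negative graph, it follows that $\psi\le\chi^2\le9m^2N^2$. For a positive graph, (7) and (15) give an eigenvalue with

$$
|\zeta|^2\ge\frac{\delta^{-4\ell}}{2m^2\psi},\qquad\operatorname{Re}\zeta\le\psi .
$$

By (6), property (c) holds with $\mu'=4\ell$.

*Property (a).* Use the reference metric on the chain and $w_*=\theta^2$. We absorb the reference metric into the chain coordinates. Since its weight at link 0 is one, (16) keeps its form. We show first that $\chi\lesssim\theta^2$ and then that $N\lesssim\theta^2$.

Let $S$ be regular for (16), and let $S'=S\setminus\{*\}$. Regularity has two consequences. No nonzero vector of $V^\perp$ is supported on $S'$, so the map $V\to\mathbb R^{S'}$ is onto. Moreover,

$$
y\in V,\quad y_{S'}=0,\quad y_0=0\quad\Longrightarrow\quad y=0.\tag{17}
$$

The kernel of $V\to\mathbb R^{S'}$ therefore has dimension at most one. Consider an element of $\mathcal L$ whose input has norm one.

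If the kernel is trivial, then $S''=S'$ is regular for $V$, and Lemma 3 gives $|y_0|\lesssim\theta$. The input at $*$ is $-\theta y_*$ or $s_*/\theta$. In either case, (16) gives $|y_*|,|s_*|\lesssim\theta$.

If the kernel has dimension one, then $0\notin S'$, and $S''=S'\cup\{0\}$ is regular for $V$. Further, $*\in S$, since otherwise a kernel vector with $y_*=y_0$ and zero multipliers would have zero input. The entries of $\hat s$ outside $S''$ are inputs, so Lemma 3 gives $|\hat s_0|\lesssim\theta$. Since $s_0$ and $-\theta y_*$ are also inputs, we again obtain $|s_*|,|y_*|,|y_0|\lesssim\theta$.

In both cases, consider $(y,\hat s)\in V\times V^\perp$ with the regular set $S''$. Its input is $\lesssim\theta$ at link 0 and at most 1 elsewhere. The corresponding sensitivity matrix has entries at most $\theta$ in column 0 and at most $\theta^2$ in the other columns. All entries of $y$ and $s$ are therefore $\lesssim\theta^2$, as is the output at $*$. This proves $\chi\lesssim\theta^2$.

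Real eigenvalues, and eigenvalues with $|\zeta|\le1$, now contribute $\lesssim\theta^2$ to (6). Let $\zeta$ be any other eigenvalue of $G_S(W)$, and take a unit eigenvector as input. Proposition 1 gives $\operatorname{Re}\zeta=|s_*|^2$.

The eigenvalue equation at $*$ reads $y_*=s_*/(\zeta\theta^2)$ if $*\in S$, and $y_*=\zeta s_*/\theta^2$ otherwise. Since $1\le|\zeta|\lesssim\theta^2$, we get $|y_*|\lesssim|s_*|$, and then $|y_0|\lesssim|s_*|$ by (16).

A vector of a half-chain that vanishes on $S'$ and at link 0 extends by zero to a vector of $V$, so it is zero by (17). These coordinates therefore contain a regular set for the half-chain. Applying Lemma 3 to both halves gives $\|y\|\lesssim\theta(1+|y_0|)$.

The output on $\bar S$ consists of entries of $y$ and possibly $\theta y_*$. By Proposition 1, its squared norm is $|\zeta|^2/2$. Consequently,

$$
|\zeta|^2\lesssim\theta^2(1+|s_*|^2)=\theta^2(1+\operatorname{Re}\zeta).
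$$

By (6), $N^\star\lesssim\theta^2$, which is (a) with $\mu=\ell+4$. The ratio $\mu'/\mu$ exceeds $4-\epsilon$ for large $\ell$. This completes the proof of Theorem 3. □

### E. Tuned step sizes

The obstacle in Section V-B is the scalar step size. If that is tuned separately, a better guarantee is possible for strongly convex structures, and the simplest rule attains it. Rows with $H_{ii}=0$ do not affect $N$, so we assume that there are none.

**Theorem 4:** For strongly convex structures, the following hold.

1. The metric $w_i=1/H_{ii}$ satisfies $\bar N(W)\le16\sqrt m\,N^\star$.
2. If, for some $C>0$ and $\epsilon\in(0,\frac12)$, a polynomial-time algorithm always returns a metric with $\bar N(W)\le Cm^{1/2-\epsilon}N^\star$, then NP = RP.

A proof is given in Appendix B.

## VI. EXAMPLE

We apply Proposition 3 to the heuristic of [1, Section VI]. It minimizes the ratio between the largest and the smallest nonzero eigenvalue of $EHE$. Let $0<t\le\frac12$ and

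$$
Q=I,\qquad A=\begin{bmatrix}1&t\\t&1\\1&-1\end{bmatrix},
$$

with no equality constraints. The nonzero eigenvalues of $EHE$ are those of $A^TWA$. This matrix is a multiple of the identity exactly when $w$ is proportional to $(1,1,2t)$. The heuristic therefore selects this metric and reports a pseudo condition number of one.

Its step size normalizes $\beta$ to one, while the active set $\{3\}$ gives $\sigma\le4t$. Hence $N\ge1/(32t)$. By (9), even the best step size leaves $\bar N\ge1/(16\sqrt t)$.

For $W=I$, on the other hand, $\beta\le3$. The Gram matrix of the first two rows has smallest eigenvalue $(1-t)^2\ge\frac14$. For the other two pairs, the determinant divided by the trace is $(1+t)^2/(3+t^2)\ge\frac14$. Thus $\sigma\ge\frac14$ and $N(I)\le5$. As $t\to0$, the heuristic becomes arbitrarily worse than using no preconditioner.

## VII. CONCLUSIONS

We have determined, assuming P ≠ NP, the best power of the optimal iteration count that a polynomial-time choice of diagonal metric can guarantee for ADMM. It is two for linear programs, two for strongly convex quadratic programs, and four for general convex quadratic programs. One algorithm attains all three exponents. The results concern the asymptotic rate under a fixed metric. They do not bound the number of iterations before that rate sets in, and the lower bounds do not apply to metrics that are adapted to the instance.

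## REFERENCES

[1] P. Giselsson and S. Boyd. Metric selection in Douglas-Rachford splitting and ADMM. arXiv:1410.8479, 2014. Revised version in *IEEE Transactions on Automatic Control*, 62(2), 2017.

[2] E. Ghadimi, A. Teixeira, I. Shames, and M. Johansson. Optimal parameter selection for the alternating direction method of multipliers (ADMM): Quadratic problems. *IEEE Transactions on Automatic Control*, 60(3), 2015.

[3] B. Stellato, G. Banjac, P. Goulart, A. Bemporad, and S. Boyd. OSQP: An operator splitting solver for quadratic programs. *Mathematical Programming Computation*, 12, 2020.

[4] P. C. N. Verheijen, D. Goswami, and M. Lazar. SuperADMM: Solving quadratic programs faster with dynamic weighting ADMM. arXiv:2506.11608, 2025.

[5] W. Zhang, W. Gao, and M. Udell. Operator splitting methods with online scaling. arXiv:2609.10732, 2026.

[6] D. Boley. Local linear convergence of the alternating direction method of multipliers on quadratic or linear programs. *SIAM Journal on Optimization*, 23(4), 2013.

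[7] A. U. Raghunathan and S. Di Cairano. ADMM for convex quadratic programs: Q-linear convergence and infeasibility detection. arXiv:1411.7288, 2014.

[8] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang. The rate of linear convergence of the Douglas-Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *Journal of Approximation Theory*, 185, 2014.

[9] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74, 1996.

[10] D. Dadush, S. Huiberts, B. Natura, and L. A. Végh. A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. In *ACM Symposium on Theory of Computing*, 2020.

[11] J. Eckstein and D. P. Bertsekas. On the Douglas-Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Mathematical Programming*, 55, 1992.

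[12] R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

[13] E. B. Davies and B. Simon. Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. *Journal of Approximation Theory*, 141, 2006.

[14] D. Dadush, L. A. Végh, and G. Zambelli. On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820, 2026.

[15] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

[16] A. van der Sluis. Condition numbers and equilibration of matrices. *Numerische Mathematik*, 14, 1969.

[17] L. Khachiyan. On the complexity of approximating extremal determinants in matrices. *Journal of Complexity*, 11, 1995.

[18] L. Tunçel. Approximating the complexity measure of Vavasis-Ye algorithm is NP-hard. *Mathematical Programming*, 86, 1999.

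[19] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[20] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[21] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

## APPENDIX A: PROOF OF PROPOSITION 4

Move the limit of $z^k$ to the origin. Near the origin, $r$ agrees with the positively homogeneous map

$$
r_0(z)=\tfrac12\big(z-(2P-I)(2p(z)-z)\big),\tag{18}
$$

where each $p_i(t)$ is now one of $0$, $t$, $\max(t,0)$ and $\min(t,0)$.

Any map of the form (18) with nondecreasing 1-Lipschitz functions $p_i$ is firmly nonexpansive, hence maximal monotone. The closure of the range of a maximal monotone operator is convex [20, Chapter 21]. The range of a piecewise affine map is a finite union of polyhedra and is closed. The range $\mathcal K$ of $r_0$ is therefore a closed convex cone.

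Let $\Lambda=2\chi(W)$. We claim that every $u\in\mathcal K$ has a preimage of norm at most $\Lambda\|u\|$. For $\eta>0$, let $\pi_\eta$ be the projection onto $[-\eta,\eta]$. Define $r_\eta$ by replacing $p_i(t)=0$ with $\pi_\eta(t)$, and $p_i(t)=t$ with $t-\pi_\eta(t)$. Then $r_\eta=r_0+O(\eta)$ uniformly, and $r_\eta(z)=R_Sz+O(\eta)$ on a piece with active set $S$.

Every active set occurs for $r_\eta$, including a regular one. Its range is thus a closed convex set with nonempty interior. The images of the singular pieces have measure zero, so the closed images of the regular pieces cover the range.

If $u=r_0(z)$, Proposition 1 now shows that $r_\eta(z)$ has a preimage under $r_\eta$ of norm at most $\Lambda\|u\|+O(\eta)$. Taking a limit point as $\eta\to0$ proves the claim.

Every $v$ in the polar cone of $\mathcal K$ is a zero of $r_0$, since $\|r_0(v)\|^2\le\langle r_0(v),v\rangle\le0$. Given $z$, let $u$ be its projection onto $\mathcal K$. Then $z-u$ lies in the polar cone and has norm at most $\|z\|$. For small $z$, it is therefore a zero of $r$. Moreover, $\langle z,u\rangle=\|u\|^2$ and $\langle z,r_0(z)\rangle\le\|u\|\|r_0(z)\|$.

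Choose $z'$ with $r_0(z')=u$ and $\|z'\|\le\Lambda\|u\|$. For $t>0$, monotonicity gives

$$
0\le\langle z-tz',\,r_0(z)-tu\rangle\le(1+t\Lambda)\|u\|\|r_0(z)\|-t(1-t\Lambda)\|u\|^2 .
$$

With $t=1/(2\Lambda)$, we obtain $\|u\|\le6\Lambda\|r_0(z)\|$. Hence $d_k\le12\chi(W)\|r(z^k)\|$ for large $k$. Firm nonexpansiveness gives $d_{k+1}^2\le d_k^2-\|r(z^k)\|^2$, and the result follows. □

## APPENDIX B: PROOF OF THEOREM 4

*Part 1.* We have $\beta(W)\le\operatorname{tr}(EHE)=m$. Scale any other metric so that $\beta(W')=1$. Then $W'\preceq W$. The matrix $(EHE)_{SS}$ has the same eigenvalues as $H_{SS}^{1/2}W_{SS}H_{SS}^{1/2}$, which is monotone in $W$. Hence $\sigma(W)\ge\sigma(W')$, and (9) gives the claim.

*Part 2.* Take $k$ graphs as in Section V-A, each with at most $\nu$ vertices, and suppose that exactly one is positive. Call it graph 1. Let

$$
M=\begin{bmatrix}\operatorname{diag}(D_1,\dots,D_k)&0\\ c_1^T\ \cdots\ c_k^T&-1\end{bmatrix},\qquad\delta=\frac1{2k^3\nu^2}.
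$$

Take $Q=I$ and $A=M^T$. Then $m\le k\nu^2$, and $\sigma(W)^{-1/2}$ is the maximum of $\|E_{SS}^{-1}M_S^{-1}\|$ over column bases $S$.

A basis consists of a spanning forest and one more column. Suppose that it contains a Hamiltonian cycle $\mathcal C$ of cost $\delta$, necessarily in graph 1. Solving first on the forest obtained by deleting the return arc of graph 1, and then correcting along $\mathcal C$, gives

$$
M_S^{-1}=\delta^{-1}1_{\mathcal C}\,v_S^T+F_S .
$$

Here the last entry of $v_S$ is one. The matrix $F_S$ has entries in $\{0,\pm1\}$, and its row for that return arc is zero. Let $\eta\ge1$ be the maximum of $\|v_S\|$ over these bases. Every other basis has a determinant of absolute value at least one, and its inverse has norm at most $2(k\nu)^2$.

Give weight 1 to the arcs of graph 1 and weight $1/k$ to all other columns. Then $\beta\le8\nu^2$ by the trace bound, and

$$
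\sigma^{-1/2}\le\sqrt\nu\,\eta/\delta+2\sqrt k(k\nu)^2\le2\sqrt\nu\,\eta/\delta .
$$

By (9), $(N^\star)^2\le128\nu^3\eta^2/\delta^2$.

For an arbitrary metric, let $\omega_j$ be the weight of the return arc of graph $j$, and normalize so that $\sum_j\omega_j=1$. The last row of $M$ gives $\beta\ge1$. The row of $M_S^{-1}$ for the return arc of graph 1 gives $1/\sigma\ge\eta^2/(\delta^2\omega_1)$. By (9), the assumed algorithm must return a metric with

$$
\omega_1\ge\frac1{8192\,C^2\nu^5k^{1-2\epsilon}}.
$$

This exceeds $2/k$ if $k$ is a sufficiently large fixed power of $\nu$. Discarding all graphs with $\omega_j\le2/k$ then keeps the positive graph and leaves fewer than $k/2$ graphs.

Now take a Boolean formula with exactly one satisfying assignment. Maintain a list of fewer than $k/2$ distinct prefixes of equal length that contains the prefix of this assignment. Extend each prefix by one bit in both ways, reduce the resulting formulas to Hamiltonian path problems, and pad with negative graphs. Exactly one graph is positive, so the procedure above shortens the list again.

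This finds the assignment in polynomial time. By the theorem of Valiant and Vazirani [21], a polynomial-time algorithm that finds the satisfying assignment of every uniquely satisfiable formula implies NP = RP. □
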